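# A sharp logarithmic lower bound for the standard error of a secondary parameter after a sequential test

Claude

*Autonomous unpublished manuscript*

**Abstract:** The first component of a bivariate normal process is monitored by a sequential test with boundary parameter $a$. To obtain approximate intervals for the mean of the second component, Weng and Coad shift its estimate and multiply its variance by $1+\kappa^2/a$. We ask how large this factor must be if the normal intervals are to have at least their nominal coverage for every mean vector and every level above 40%. For known variances and correlation $0<|\gamma|<1$, we show that any estimate and standard error with this property need a factor of at least $1+\{c\kappa^2+o(1)\}(\log a)/a$ as $a\to\infty$. The bound holds in probability under any prior density, on the region where the limiting sample size is smooth with nonzero derivative. For truncated, fully sequential tests with piecewise regular boundaries and an initial sample of order $a$, an explicit interval attains it. The constant is $c=1/2$ for the sequential probability ratio test and $c=1$ for the repeated significance test. For an unknown covariance matrix, a logarithmic lower bound is proved for $t$ intervals on an explicit part of the parameter space, without a matching construction.

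## 1. Introduction

When a sequential trial ends, the result for a secondary response is usually reported as an estimate and a standard error. Readers then combine these two numbers with normal percentiles, at levels of their own choosing. If the secondary response is correlated with the monitored one, both numbers need correcting for the stopping rule. This paper determines how large the correction must be if the resulting intervals are to have guaranteed coverage.

The bias of the secondary estimate was studied by Whitehead [15], and confidence procedures were given by Whitehead, Todd and Hall [16] and by Hall and Yakir [5]. Weng and Coad [13] obtained mean and variance corrections in closed form, building on Woodroofe [17, 18] and Weng and Woodroofe [14]. Their coverage error is $o(1/a)$ in the very weak sense, that is, after averaging over a smooth prior. Expansions at a fixed parameter value are due to Woodroofe and Keener [19] and, for a secondary mean and linear boundaries, to Keener [6], whose error is $o(a^{-1/2})$. Resampling methods are developed in [2, 8, 10]. The expansions control absolute error, and so do not guarantee nominal coverage.

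We show that the interval of [13] acquires such a guarantee when its variance correction is multiplied by $c\log a$ and a term of smaller order is added. Our main result is that no estimate and standard error can do better, even in the constant $c$. The competitors may be biased or randomised, and may depend on the whole sample path. They include adaptively weighted means of the kind used by Fisher [3] and Hadad *et al.* [4], whenever these are valid at all levels. We know of no earlier lower bound of this type. The logarithmic bounds of Khamaru *et al.* [7] concern first-order error under unfavourable adaptive designs, whereas ours is a second-order bound for a given classical test.

The lower bound uses a mixture of likelihood ratios, a device by which Lai and Siegmund [9] and Siegmund ([12], Chap. 4) approximate significance levels. Here it is applied at the point where the tangent to the function describing the boundary meets the axis. The upper bound rests on a relative-error approximation for the mean-corrected pivot, which is uniform in the parameter, even at corners of the boundary. Its proof uses the familiar martingale structure of the sample mean under a flat prior (*e.g.* [1]).

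Section 2 treats a known covariance matrix and Section 3 an unknown one. The constants for two standard tests are given in Section 4, and the limits of the results are discussed in Section 5. The longer proofs are in Appendix A.

## 2. The case of a known covariance matrix

### 2.1. The model and a change-of-measure inequality

Let $(X_{1j},X_{2j})'$, $j\ge1$, be independent normal vectors with mean $\theta=(\theta_1,\theta_2)'$, variances $\sigma_1^2,\sigma_2^2$ and correlation $\gamma\in(-1,1)$. In this section we rescale so that $\sigma_1=\sigma_2=1$. Let $\hat\theta_{n1},\hat\theta_{n2}$ be the sample means, and let $N=N_a$ be a stopping time which is almost surely finite for every parameter value. The lower bounds need only a local condition.

**(A)** On an open interval $J$, the function $\rho$ is positive and twice continuously differentiable, and $\rho'$ has no zeros. Further, $\sqrt N-\sqrt a/\rho(\theta_1)=O_p(1)$, uniformly on compact sets of parameter values with $\theta_1\in J$.

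The constructions need a global one.

**(B)** $N=\inf\{n\ge1:n\ge\nu_a(\hat\theta_{n1})\}$, where $|\nu_a-a/\rho^2|\le1$ and $\rho$ is positive and continuous. Finitely many knots divide the line into pieces. On the two unbounded pieces, $\rho$ is constant. On the closure of each other piece, it is twice continuously differentiable, and $\rho''$ vanishes either everywhere or nowhere.

Under (B), put $c(t)=1$ on the affine pieces and $c(t)=1/2$ on the curved ones. At knots, $c$ and $\rho'$ take their right-hand values. By Kolmogorov's inequality, (B) implies (A) on any open interval free of knots and of zeros of $\rho'$.

Consider an estimate $\theta^*$ and a standard error $s>0$, both depending on the data up to time $N$ and possibly on auxiliary randomisation. Write $\phi$ for the standard normal density and $\bar\Phi$ for its upper tail. We call the pair *valid* if

$$P_\theta(|\theta^*-\theta_2|>zs)\le2\bar\Phi(z)\tag{1}$$

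for all $\theta\in\mathbb R^2$ and all $z\ge1/2$. Define its *inflation* $\beta$, and $\tau>0$, by

$$Ns^2=\tau^2=1+\beta/a.\tag{2}$$

Let $\kappa=\gamma\sigma_1\rho'$, which differs in sign from the $\kappa$ of [13]. Under (B) and for large $a$, the interval of [13] has

$$\theta^*=\hat\theta_{N2}-\kappa(\hat\theta_{N1})/\sqrt{aN}\tag{3}$$

and $\beta=\kappa^2(\hat\theta_{N1})$.

The following lemma converts a tail bound at one parameter value into a constraint on the typical behaviour of a statistic at others.

**Lemma 1.** *Let $R,S\ge0$ be random variables, let $w\ge1$ and $r\ge w+2$, and let $B$ be an event on which $|R-r|\le w$. Suppose that probability measures $P_0$ and $P^*$ satisfy $P^*(A)\le D\,E_0(e^{R^2/2};A)$ for all events $A\subseteq B$, and that*

$$P_0(S\ge z)\le Kz^{-1}e^{-z^2/2}\quad\text{for }|z-r|\le w+1.$$

*Then, for $|L|\le r-w$,*

$$P^*(B,\ S^2\ge R^2-L)\le5KDw\,e^{L/2}.$$

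*Proof.* On $B$, the quantity $(R^2-L)^{1/2}$ is within $|L|/R\le1$ of $R$. It therefore lies between $z_1=r-w-1\ge1$ and $z_2=r+w+1$. So, on the event in question,

$$e^{(R^2-L)/2}\le e^{\min(S,z_2)^2/2}1_{\{S\ge z_1\}}.$$

The $P_0$-expectation of the right side is

$$e^{z_1^2/2}P_0(S\ge z_1)+\int_{z_1}^{z_2}ze^{z^2/2}P_0(S\ge z)\,dz\le K(2w+3).\qquad\square$$

### 2.2. The lower bound

For a prior density $\xi$, let $P_\xi$ denote the joint law of the parameter and the data.

**Theorem 2.** *Suppose that (A) holds and $\gamma\ne0$. Let $c=1$ if $\rho$ is affine on $J$, and $c=1/2$ otherwise. If $(\theta^*,s)$ is valid for all large $a$, then*

$$P_\xi\left\{\beta<c\,\kappa^2(\theta_1)\log a-b_a\sqrt{\log a}\right\}\to0\tag{4}$$

*for every density $\xi$ on $J\times\mathbb R$ and every sequence $b_a\to\infty$.*

*The conclusion remains true if the right side of (1) is multiplied by a constant $K$. If $x_0\inf_J|\kappa|>1$, it suffices to assume the inequality for $a^{1/4}\le z\le x_0\sqrt a$.*

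The proof is in Appendix A.1. In particular, (4) holds for every exactly standard normal pivot of the form $(\theta^*-\theta_2)/s$.

### 2.3. An interval which attains the bound

Put $\kappa^*=\sup|\kappa|$, and let

$$Y=\sqrt N(\hat\theta_{N2}-\theta_2)-\kappa(\hat\theta_{N1})/\sqrt a$$

be the mean-corrected pivot of [13].

**Proposition 3.** *Suppose that (B) holds, $x_0>0$ and $x_0\kappa^*<1$. There is a constant $C$ such that, for large $a$, the density $f_\theta$ of $Y$ satisfies*

$$\left|\frac{f_\theta(y)}{\phi(y)}-1\right|\le\frac{C(1+y^2)}a\tag{5}$$

*for all $\theta\in\mathbb R^2$ and $|y|\le x_0\sqrt a$.*

No averaging over $\theta$ is involved, and $\theta_1$ may be at or near a knot.

**Theorem 4.** *Suppose that (B) holds and $\gamma_0<1$. Let $\ell_a\le\log a$ and $\ell_a/\log\log a\to\infty$. Take $\theta^*$ from (3), and*

$$\beta=c(\hat\theta_{N1})\,\kappa^2(\hat\theta_{N1})\log a+\ell_a.\tag{6}$$

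*There is an $a_0$ such that, for either sign,*

$$P_\theta\{\pm(\theta^*-\theta_2)>zs\}\le(1-1/a)\bar\Phi(z)$$

*for all $a\ge a_0$, $\theta\in\mathbb R^2$, $|\gamma|\le\gamma_0$ and $z\ge1/2$.*

Take $\ell_a=\sqrt{\log a}$. Away from knots and zeros of $\kappa$, Theorems 2 and 4 then identify the least possible inflation, in the sense of (4), as

$$c(\theta_1)\kappa^2(\theta_1)\log a+O_p(\sqrt{\log a}).$$

Requiring validity in each tail separately costs nothing more to this order. We can also locate the level at which bounded corrections cease to suffice.

**Corollary 5.** *Suppose that (B) holds. Consider the requirement that, for large $a$, (1) hold for all $\theta$ and $1/2\le z\le x_0\sqrt a$. If $x_0\kappa^*<1$, it is met by (3) with a sufficiently large constant $\beta$. If $x_0\kappa^*>1$, it is met by no pair whose inflation is bounded above.*

These three results are proved in Appendices A.2–A.4.

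## 3. Extension to an unknown covariance matrix

First suppose that $\sigma_1=\sigma_2=1$ are known but $\gamma$ is not. Theorem 2 still applies at each $\gamma\neq0$, and its leading constant is still attained.

**Theorem 6.** *Suppose that (B) holds, $\gamma_0<1$, $\ell_a\le\log a$ and $\ell_a/\sqrt{\log a}\to\infty$. Replace $\gamma$ in (3) and (6) by the sample correlation $\hat\gamma_N$. Then, for large $a$,*

$$P_{\theta,\gamma}\{\pm(\theta^*-\theta_2)>zs\}\le\bar\Phi(z)$$

*for either sign and all $\theta\in\mathbb R^2$, $|\gamma|\le\gamma_0$ and $z\ge1/2$.*

When the whole covariance matrix $\Sigma$ is unknown, the interval of [13] uses the upper $\alpha/2$ point $c_{N,\alpha/2}$ of the $t$ distribution on $N$ degrees of freedom. In this case, define the inflation by

$$Ns^2/\tilde\sigma^2=\tau^2=1+\beta/a,\qquad\tilde\sigma^2=N^{-1}\sum_{j\le N}(X_{2j}-\hat\theta_{N2})^2.$$

On $(0,\infty)$, the function $\lambda/\log(1+\lambda^2)$ has negative derivative until it reaches its minimum $k^*=1.2426\ldots$, and increases thereafter. Put $k=|\kappa(\theta_1)|/\rho(\theta_1)$. For $k>k^*$, let $\lambda=\lambda(k)$ be the smaller positive root of

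$$\lambda=k\log(1+\lambda^2).$$

**Theorem 7.** *Suppose that (A) holds for the five-parameter model, with $\rho$ depending on $\theta_1$ alone. Suppose that, for a constant $K$ and all large $a$,*

$$P_{\theta,\Sigma}(|\theta^*-\theta_2|>c_{N,\alpha/2}\,s)\le K\alpha\tag{7}$$

*for all $\theta$, all positive definite $\Sigma$ and all $0<\alpha\le1/2$. Then*

$$P_\xi\left\{\beta<(\tfrac12-\varepsilon)(1+\lambda^{-2})\rho^2(\theta_1)\log a\right\}\to0\tag{8}$$

*for every $\varepsilon>0$ and every prior density $\xi$ concentrated on $\{\theta_1\in J,\ k>k^*\}$.*

The proof is in Appendix A.6. For comparison with Theorem 2, note that $(1+\lambda^{-2})\rho^2=\kappa^2(u/\sinh u)^2$, where $u=\frac12\log(1+\lambda^2)<0.8$. This quantity lies between $0.81\kappa^2$ and $\kappa^2$.

## 4. Two sequential tests

### 4.1. General

The tests simulated in [13] have

$$N=\inf\{n\ge\lfloor a/\epsilon_0^2\rfloor:nq(\hat\theta_{n1})\ge a\}\wedge\lfloor a/\epsilon^2\rfloor,$$

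with $0<\epsilon<\epsilon_0$ and $q(t)=|t|$ or $t^2$. Both satisfy (B), with $\rho=\max\{\min(\epsilon_0,\sqrt q),\epsilon\}$. For unit variances, the standard error $s$ is that of a fixed sample of size $s^{-2}$. So an inflation $\beta=o(a)$ amounts to a loss of $N-s^{-2}\sim\beta/\rho^2$ observations.

### 4.2. The truncated probability ratio test

Here $\rho(\theta_1)=|\theta_1|^{1/2}$ for $\epsilon^2<|\theta_1|<\epsilon_0^2$, so that $c=1/2$. In this range, the least inflation is asymptotic to

$$\frac{\gamma^2\log a}{8|\theta_1|},$$

a loss of $\gamma^2(\log a)/(8\theta_1^2)$ observations.

The threshold in Corollary 5 is $z=2\epsilon\sqrt a/|\gamma|$. For the values $a=10$, $\epsilon^2=0.1$ and $\gamma=0.8$ used in [13], this is $2.5$. The figure only indicates the scale, since our results are asymptotic. With $\Sigma$ unknown, Theorem 7 applies in the above range whenever $|\theta_1|\le0.40|\gamma|\sigma_1$.

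### 4.3. The repeated significance test

Here $\rho(\theta_1)=|\theta_1|$ for $\epsilon<|\theta_1|<\epsilon_0$, so that $c=1$. In this range, the least inflation is asymptotic to $\gamma^2\log a$, a loss of $\gamma^2(\log a)/\theta_1^2$ observations. The threshold in Corollary 5 is $z=\sqrt a/|\gamma|$. Theorem 7 applies in the above range whenever $|\theta_1|\le0.80|\gamma|\sigma_1$.

## 5. Discussion

For known variances, the two corrections of [13] fare differently when a guarantee is demanded. The mean correction can be kept, and no other centring reduces the leading cost. The variance correction must grow by the factor $\frac12\log a$ where $\rho$ is curved, and by $\log a$ where it is affine and nonconstant.

The lower bounds concern one estimate and one standard error which serve at all levels. They are driven by error probabilities exponentially small in $a$, like those of the sequential test itself. They do not apply to an interval designed for one fixed level, nor to intervals whose limits are nonlinear in the normal percentile, such as those obtained from an ordering of the sample space [11].

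Two questions are left open. We have no numerical value for $a_0$ in Theorem 4. We have also not shown that Theorem 7 is sharp, or decided whether bounded inflation suffices for $t$ intervals where $k<k^*$.

## Appendix A

Throughout, $a$ is large and $C$ denotes a positive constant which may change from one occurrence to the next.

### A.1. Proof of Theorem 2

Fix $\eta\in\mathbb R$ and a compact interval $J_0\subset J$. For real $t$, let $P_t$ correspond to $\theta=(t,\eta+t/\gamma)'$. We show that the $P_t$-probability of the event in (4), integrated over $J_0$, tends to zero. Integration over $\eta$ then gives convergence in Lebesgue measure on compact subsets of $J\times\mathbb R$, and hence (4).

Put

$$Z(u)=\sqrt N(\hat\theta_{N2}-\eta-u/\gamma),\qquad T(u)=(\theta^*-\eta-u/\gamma)/s.$$

The variable $X_{1j}-\gamma X_{2j}$ is independent of $X_{2j}$ and has the same law under every $P_t$. So, on the stopped data,

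$$dP_t/dP_u=\exp[\{Z(u)^2-Z(t)^2\}/2].\tag{9}$$

By (A) and Kolmogorov's inequality, $Z(t)=O_p(1)$ under $P_t$. Therefore

$$Z(u)=\frac{\sqrt a\,(t-u)}{\gamma\rho(t)}+O_p(1)\tag{10}$$

under $P_t$, uniformly for $t\in J_0$ and bounded $u$. Fix $\varepsilon>0$.

*The first comparison point.* Partition $J_0$ into equal intervals $I$ with length of exact order $a^{(c-1)/2}$, using a single interval when $c=1$. Let $t_I$ be the left endpoint of $I$, and set

$$u=t_I-\rho(t_I)/\rho'(t_I).$$

The function $t\mapsto(t-u)/\rho(t)$ has value $1/\rho'(t_I)$ and derivative zero at $t_I$, and it is constant if $\rho$ is affine. In either case it varies by $O(a^{-1/2})$ on $I$. Thus (10) gives

$$Z(u)=\sqrt a/\kappa(t_I)+O_p(1),$$

uniformly in $I$ and $t\in I$.

Let $P^*=|I|^{-1}\int_IP_t\,dt$, $R=|Z(u)|$ and $r=\sqrt a/|\kappa(t_I)|$. Let $B=\{N\ge a/C,\ |Z(u)-\sqrt a/\kappa(t_I)|\le w\}$, with constants chosen so that $P^*(B)\ge1-\varepsilon$. By (9), on $B$,

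$$\frac{dP^*}{dP_u}\le\frac{e^{R^2/2}}{|I|}\int_{\mathbb R}e^{-Z(t)^2/2}dt\le Ca^{-c/2}e^{R^2/2}.$$

Apply Lemma 1 with $P_0=P_u$, $S=|T(u)|$ and $L=c\log a-M$. If the constant $M$ is large enough, then, with $P^*$-probability at least $1-2\varepsilon$, $B$ occurs and

$$T(u)^2<Z(u)^2-L.\tag{11}$$

*The second comparison point.* Let $\delta_a=(\log a)^{-1/2}$ and $u'=t+\delta_a\rho(t)/\rho'(t)$. By (10), $Z(u')=-\delta_a\sqrt a/\kappa(t)+O_p(1)$. Apply Lemma 1 with $P_0=P_{u'}$, $P^*=P_t$, $R=|Z(u')|$, $S=|T(u')|$, $D=1$, and $-M$ in place of $L$. After increasing $w$ and then $M$, we find that, with $P_t$-probability at least $1-2\varepsilon$, the last $O_p(1)$ term is at most $w$ in absolute value and

$$T(u')^2<Z(u')^2+M.\tag{12}$$

Both applications use (1) only up to a constant factor, and only within $O(1)$ of $z=\sqrt a/|\kappa(t_I)|$ or $z=\delta_a\sqrt a/|\kappa(t)|$. This accounts for the last part of the theorem.

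*Eliminating the estimate.* Suppose that both events occur. Then $Z(u)$ and $Z(u')$ have opposite signs, and their absolute values $p$ and $q$ satisfy

$$a/p^2=\kappa^2(t)+O(a^{-1/4}),\qquad q/p\sim\delta_a.$$

The difference $T(u)-T(u')=\{Z(u)-Z(u')\}/\tau$ does not involve $\theta^*$. By (11) and (12),

$$\frac{p+q}\tau\le\sqrt{p^2-L}+\sqrt{q^2+M}\le p+q-\frac L{2p}+\frac M{2q}.$$

Since $\tau^2-1\ge2(1-1/\tau)$ for all $\tau>0$, it follows that

$$\beta\ge\frac a{p^2}\,\frac{L-Mp/q}{1+q/p}\ge c\kappa^2(t)\log a-C(1+M)\sqrt{\log a}.$$

The probability that this fails, averaged over $t\in J_0$, is at most $4\varepsilon$. As $b_a\to\infty$ and $\varepsilon$ is arbitrary, the theorem follows. $\square$

### A.2. The stopped mean under a flat prior

In Appendices A.2–A.5, condition (B) holds and $|\gamma|\le\gamma_0<1$. Constants depend only on $\rho$ and $\gamma_0$, except where a range such as $x_0$ enters. Write $\hat\theta_n=\hat\theta_{n1}$, $\nu=a/\rho^2$ and $d=|n-\nu(t)|$. Then $a/C\le N\le Ca$, and $\nu$ has Lipschitz constant at most $Ca$.

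By sufficiency,

$$\pi_n(t)=P(N=n\mid\hat\theta_n=t)\quad\text{and}\quad\bar\pi_n(t)=P(N\ge n\mid\hat\theta_n=t)$$

do not depend on $\theta$. Let $\bar P$ be the $\sigma$-finite measure obtained by giving $\theta_1$ Lebesgue measure. Under $\bar P$, each $\hat\theta_n$ has Lebesgue distribution, and $(N,\hat\theta_N)$ has distribution $Q(n,dt)=\pi_n(t)\,dt$. Given $\hat\theta_n$, the variable $\hat\theta_j$ is normal with mean $\hat\theta_n$ and variance $|1/n-1/j|$. For $j>n$, the same is true given the first $n$ observations.

**Lemma 8.**

(i) *If $n<\nu(t)-1$, then $\pi_n(t)=0$. Otherwise, $\pi_n(t)\le\bar\pi_n(t)\le Ce^{-d^2/C}$.*

(ii) *If $H$ is integrable with total variation $V(H)$, then $\left|\int H(t)\,dQ-\int H(t)\,dt\right|\le CV(H)/a$.*

*Proof.* In (i), only the case $n>\nu(t)+2$ needs an argument. If $N\ge n$, then $n-1<\nu(\hat\theta_{n-1})+1$, so that $|\hat\theta_{n-1}-t|\ge(d-2)/(Ca)$. Given $\hat\theta_n=t$, the variance of $\hat\theta_{n-1}$ is at most $C/a^2$. This gives (i).

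For (ii), fix $t$ and put $j=\lceil\nu(t)\rceil$. Let $A$ be the event that exactly one of $\hat\theta_N$ and $\hat\theta_j$ exceeds $t$. Condition on $\hat\theta_n=t'$, and write $b=a|t'-t|$ and $d'=|n-\nu(t')|$. Since $|n-j|\le C(1+d'+b)$, the conditional probability that $\hat\theta_j$ lies on the other side of $t$ is at most

$$\exp[-b^2/\{C(1+d'+b)\}].$$

Combine this with (i) by the Cauchy–Schwarz inequality, and use $d'^2+b^2/(1+d'+b)\ge(d'+b)/2-1$. Then

$$\bar P(A)\le C\int\sum_ne^{-(d'+b)/C}dt'\le C/a.$$

By symmetry of the normal law, $1_{\{\hat\theta_j>t\}}-1_{\{\theta_1>t\}}$ has $\bar P$-integral zero. Hence $1_{\{\hat\theta_N>t\}}-1_{\{\theta_1>t\}}$ has integral $O(1/a)$, uniformly in $t$. Taking differences shows that the $t$-marginal of $Q$ gives every bounded interval its length, up to $O(1/a)$. Integration by parts proves (ii). $\square$

Let $\psi$ be the $N(0,1-\gamma^2)$ density, and put $\mu=\kappa(t)/\sqrt a$. Consider any function $\beta(t)$ with $0\le\beta(t)\le C\log a$, and let $\tau^2=1+\beta(t)/a$. Given the first components, $\sqrt N(\hat\theta_{N2}-\theta_2)$ is normal with mean $\gamma\sqrt N(\hat\theta_N-\theta_1)$ and variance $1-\gamma^2$. Since $\phi(z_1)\psi(z_2-\gamma z_1)=\phi(z_2)\psi(z_1-\gamma z_2)$, the density of $T=Y/\tau(\hat\theta_N)$ is

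$$f(y)=\int\tau\phi(\tau y+\mu)\sqrt n\,\psi\{\sqrt n(t-\theta_1)-\gamma(\tau y+\mu)\}\,dQ.\tag{13}$$

**Lemma 9.** *Let $y=x\sqrt a$ and $p(t)=t-\theta_1-\gamma x\rho(t)$. Then, for all $x$ and $\theta$,*

$$\frac{f(y)}{\phi(y)}\le Ce^{Cx^2}\int e^{-x^2\beta(t)/2}\sqrt a\,e^{-\sqrt a|p(t)|/C}dt.$$

*Proof.* First, $\phi(\tau y+\mu)/\phi(y)\le\exp(-x^2\beta/2+C|x|)$. Next, the argument of $\psi$ in (13) is

$$U=\sqrt n\,p(t)+\gamma y\{\sqrt{n/\nu(t)}-\tau\}-\gamma\mu.$$

The term in braces is $O\{(d+\log a)/a\}$, so

$$|U|\ge\sqrt a|p(t)|/C-C(1+x^2+d^2/a).$$

Use $\psi(U)\le Ce^{-|U|}$ and sum over $n$ by Lemma 8(i). $\square$

### A.3. Proof of Proposition 3

Take $\beta=0$ in (13). We first treat $|y|\le\delta\sqrt a$, where $\delta\in(0,1]$ is small and depends only on $\rho$ and $\gamma_0$. Choose $t_0$ with $p(t_0)=0$, and put

$$n_0=\nu(t_0),\quad v=\sqrt{n_0}(t-t_0),\quad h=\sqrt{n/n_0}-1,\quad\Delta=(1+|y|)/\sqrt a.$$

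Then $f(y)/\phi(y)=\sqrt{n_0}\int F\,dQ$, where

$$F=(1+h)e^{-y\mu-\mu^2/2}\psi\{v+h(v+\gamma y)-\gamma\mu\}.$$

On the support of $Q$, we have $1/C\le1+h\le C$, $|h|\le C(|v|/\sqrt a+d/a)$ and

$$h=-\frac{\rho(t)-\rho(t_0)}{\rho(t_0)}+O\left(\frac{v^2+d}a\right).\tag{14}$$

Call a term *negligible* if it is bounded by $C\Delta^2e^{-|v|/C+Cd}$, and write $\simeq$ for equality up to such terms. By Lemma 8(i), a negligible term has integral $O(\Delta^2)$ with respect to $\sqrt{n_0}\,Q$.

*Expansion of $F$.* Along the segment from $(0,0)$ to $(h,\mu)$, the argument of $\psi$ has absolute value at least $|v|/C-C(1+d)/\sqrt a$, provided that $\delta$ is small. This is because $|hy|\le C\delta(|v|+d/\sqrt a)$. Also, $\psi$ and its first two derivatives are bounded by $Ce^{-|\cdot|}$, and

$$|h|(1+|v|+|y|)+|\mu|(1+|y|)\le C\Delta(1+|v|+d)^2.$$

With $\chi=y\psi+\gamma\psi'$ and all functions evaluated at $v$, Taylor's theorem gives

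$$F\simeq\psi+h\{\psi+(v+\gamma y)\psi'\}-\mu\chi.\tag{15}$$

*A comparison martingale.* Let $g(\cdot\,;\omega)$ be the centred normal density with variance $\omega$, and let $n_1=\lfloor2n_0/(1+\gamma_0^2)\rfloor$. By convolution,

$$g(\hat\theta_n-t_0;\,1/n-\gamma^2/n_0),\qquad1\le n\le n_1,$$

is a $\bar P$-martingale with integral one. Stop it at $N\wedge n_1$. The contribution of $\{N\ge n_1\}$ is

$$\int g(t-t_0;\,1/n_1-\gamma^2/n_0)\,\bar\pi_{n_1}(t)\,dt=O(e^{-a/C}).$$

Indeed, $n_1-\nu(t)\ge a/C$ on a fixed small neighbourhood of $t_0$, where Lemma 8(i) applies, and $g$ has exponentially small mass elsewhere. Consequently,

$$\sqrt{n_0}\int G\,dQ=1+O(e^{-a/C}),\qquad G=g\{v;(1+h)^{-2}-\gamma^2\}1_{\{n<n_1\}}.\tag{16}$$

For $n<n_1$, the variance in $G$ lies between positive constants, and $\partial g/\partial\omega=g''/2$ gives $G\simeq\psi-h\psi''$. The same relation holds for $n\ge n_1$, since then $h\ge1/C$ and $|\psi-h\psi''|\le Ch^2e^{-|v|}$.

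*Cancellation.* We have $\psi+v\psi'+\psi''=\gamma^2\psi''$. So, by (14) and (15),

$$F-G\simeq\gamma h\chi'-\mu\chi\simeq H(t),\qquad H(t)=-\frac\gamma{\sqrt a}\frac{d}{dt}\big[\{\rho(t)-\rho(t_0)\}\chi(v)\big].$$

The expression in square brackets is absolutely continuous and vanishes at infinity, so $\int H\,dt=0$. As $\rho'$ is bounded and of bounded variation, $V(H)\le C\Delta$. Lemma 8(ii) now gives

$$\sqrt{n_0}\left|\int H\,dQ\right|\le C\Delta/\sqrt a\le C\Delta^2.$$

Together with (16), this proves (5) for $|y|\le\delta\sqrt a$.

Finally, if $\delta\le|x|\le x_0$, then $p'=1-x\kappa\ge1-x_0\kappa^*>0$. Lemma 9 shows that $f(y)/\phi(y)$ is bounded, which is all that (5) asserts in this range. $\square$

### A.4. Proofs of Theorem 4 and Corollary 5

We treat upper tails; the same argument applies to lower tails. Suppose that (5) holds for $|y|\le x_1\sqrt a$. Let $\tau_0^2=1+\ell/a$, where $\ell\le\log a$ exceeds a large constant. Since $e^{z^2/2}\bar\Phi(z)$ is decreasing, integration of (5) gives, for $z\ge1/2$,

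$$P_\theta(z\tau_0<Y\le x_1\sqrt a)\le\bar\Phi(z\tau_0)(1+Cz^2/a)\le\bar\Phi(z)e^{-z^2\ell/(4a)}.\tag{17}$$

**Proof of Theorem 4.** We claim that, uniformly in $x$ and $\theta$,

$$\int a^{-c(t)x^2\kappa^2(t)/2}\sqrt a\,e^{-\sqrt a|p(t)|/C}dt\le C\log a.\tag{18}$$

On each piece, $p$ is convex or concave, so it has a bounded number of intervals of monotonicity. Where $|x\kappa(t)|\le1-1/\log a$, we have $p'\ge1/\log a$. Changing the variable to $p$ bounds this part of (18) by $C\log a$.

The remaining values of $t$ lie in the bounded pieces, and there $a^{-cx^2\kappa^2/2}\le e\,a^{-c/2}$. An affine piece has $c=1$ and so contributes $O(1)$. If a curved piece contains such a $t$, then $|\gamma x|\ge1/C$, and hence $|p''|\ge1/C$ throughout that piece. The subset on which $|p|\le u$ then has length at most $C\sqrt u$. It follows that $e^{-\sqrt a|p|/C}$ has integral $O(a^{-1/4})$ over the piece. Since $c=1/2$, its contribution is also $O(1)$. This proves (18).

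Let $y_1=\delta\sqrt a/2$, with $\delta$ as in Appendix A.3. By Lemma 9 and (18), the density of $T=(\theta^*-\theta_2)/s$ satisfies

$$f(y)/\phi(y)\le Ce^{-x^2(\ell_a/2-C)}\log a\le1/4\qquad(|y|\ge y_1),$$

because $\ell_a/\log\log a\to\infty$. This settles the case $z\ge y_1$.

Now let $1/2\le z<y_1$, and use (17) with $x_1=\delta$ and $\ell=\ell_a$. Since $\tau_0\le\tau\le2$,

$$P_\theta(T>z)\le\bar\Phi(z)e^{-z^2\ell_a/(4a)}+\tfrac14\bar\Phi(y_1).$$

If $z\ge y_1/2$, each term is at most $\bar\Phi(z)/4$. If $z<y_1/2$, the first is at most $(1-2/a)\bar\Phi(z)$ and the second is at most $\bar\Phi(z)/a$. $\square$

**Proof of Corollary 5.** If $x_0\kappa^*<1$, choose $x_1>x_0$ with $x_1\kappa^*<1$. Summing over the possible values of $N$ gives

$$P_\theta(Y>x_1\sqrt a)\le Ca\,\bar\Phi(x_1\sqrt a-1)\le\bar\Phi(x_0\sqrt a)/a.$$

Add this to (17), taking $\beta=\ell$ to be a large constant. If $x_0\kappa^*>1$, apply the last part of Theorem 2 on a knot-free interval $J$ with $x_0\inf_J|\kappa|>1$. $\square$

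### A.5. Proof of Theorem 6

Let $A_n=\{|\hat\gamma_n-\gamma|>C_1\sqrt{(\log a)/a}\}$. Apply the usual exponential bounds for chi-squared variables to the sample variances of $X_{1j}$, $X_{2j}$ and $X_{1j}\pm X_{2j}$. They allow us to choose $C_1$ so that $P(A_n)\le a^{-3}$ for every possible value $n$ of $N$.

Outside $A_N$, substituting $\hat\gamma_N$ changes $\sqrt N\theta^*$ by $O(\sqrt{\log a}/a)$ and $\beta$ by $o(1)$. Since $\ell_a/\sqrt{\log a}\to\infty$, the resulting interval contains that of Theorem 4 with $\ell_a/2$ in place of $\ell_a$, for every $z\ge1/2$. This part of either tail is therefore at most $(1-1/a)\bar\Phi(z)$.

On $A_N$, the event $\pm(\theta^*-\theta_2)>zs$ implies that

$$\pm\sqrt N(\hat\theta_{N2}-\theta_2)>z+z/a-C/\sqrt a.$$

The normal tail at the right side is at most a constant times $\bar\Phi(z)$, as is seen by treating $z\le C\sqrt a$ and $z>C\sqrt a$ separately. For fixed $n$, $\hat\gamma_n$ and $\hat\theta_{n2}$ are independent. Summing over $n$ bounds this part of the tail by $Ca^{-2}\bar\Phi(z)$, and the theorem follows. $\square$

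### A.6. Proof of Theorem 7

Parametrise the model by $(m,\sigma)=(\theta_2,\sigma_2)$ and by the intercept $b_0$, slope $b$ and residual variance of the regression of $X_{1j}$ on $X_{2j}$. Hold the last three fixed, so that likelihood ratios involve only the second components. Put $\varrho(m)=\rho(b_0+bm)$. After reflecting the second component if necessary, $k=\sigma\varrho'(m)/\varrho(m)$. The estimates below are uniform for $(m,\sigma)$ in a compact rectangle on which $b_0+bm\in J$ and $k>k^*$.

With $\lambda=\lambda(k)$, let $P_0$ correspond to

$$(m^\circ,\sigma^\circ)=(m-\lambda\sigma,\ \sigma\sqrt{1+\lambda^2}).$$

Define $V=(\hat\theta_{N2}-m^\circ)/\tilde\sigma$, $T=(\theta^*-m^\circ)/s$ and

$$R^2=N\log(1+V^2),\qquad S^2=N\log(1+T^2/N)\,1_{\{N\ge a/C_0\}},$$

where $C_0$ is a large constant.

*The tail of $S$.* Let $n\ge2$, $x>0$ and $z^2=n\log(1+x^2/n)$, so that $x\ge z$. A $t$ variable on $n$ degrees of freedom satisfies

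$$P(|t_n|>x)\le\frac2{\sqrt{2\pi}}\int_x^\infty\frac yx\left(1+\frac{y^2}n\right)^{-(n+1)/2}dy\le\frac{4\phi(z)}z\,e^{z^2/(2n)}.$$

Hence (7) gives $P_0(S\ge z)\le Cz^{-1}e^{-z^2/2}$ for $z$ of exact order $\sqrt a$.

*The mixture.* For $0\le h\le a^{-1/4}$, let $P^h$ correspond to

$$m_h=m+h,\qquad\sigma_h^2=(\sigma^\circ)^2-(m_h-m^\circ)^2.$$

Put $U=\sum_{j\le N}(X_{2j}-m^\circ)^2/\{N(\sigma^\circ)^2\}$ and $W=N(U-1-\log U)/2$. The maximised log-likelihood exceeds its value at $(m^\circ,\sigma^\circ)$ by $R^2/2+W$. Therefore

$$\frac{dP^h}{dP_0}\le\exp\left\{\frac{R^2}2+W-\frac{N(\hat\theta_{N2}-m_h)^2}{2\sigma_h^2}\right\}.\tag{19}$$

Under $P^h$, condition (A) and Kolmogorov's inequality give $U=1+O_p(a^{-1/2})$, and hence $W=O_p(1)$. They also give $V=\lambda+o_p(1)$ and $R=\sqrt aF(h)+O_p(1)$, where

$$F(h)^2=\frac{\log\{(\sigma^\circ)^2/\sigma_h^2\}}{\varrho^2(m+h)},\qquad\frac{F'(0)}{F(0)}=\frac1\sigma\left\{\frac\lambda{\log(1+\lambda^2)}-k\right\}=0.$$

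So $R=r+O_p(1)$ uniformly in $h$, with $r=\sqrt aF(0)$.

Let $P^*$ be the average of $P^h$ over $h$, and let $B=\{N\ge a/C_0,\ W\le w,\ |R-r|\le w\}$. By (19), Lemma 1 applies with $D=Ce^wa^{-1/4}$. Take $L=\frac12\log a-M$, choosing $w$ and then $M$ large. With $P^*$-probability arbitrarily close to one, $B$ occurs and $S^2<R^2-L$, which implies that

$$\frac{|T|}{\sqrt N}\le V-\{1+o_p(1)\}\frac{(1+\lambda^2)\log a}{4\lambda N}.\tag{20}$$

*The second comparison point.* Fix $\delta>0$. Construct another comparison point from $(m_h,\sigma_h)$, using $-\delta$ in place of $\lambda$, and mark its statistics with primes. Under $P^h$ we have $V'=-\delta+o_p(1)$ and $W'=O_p(1)$, and $R'$ is within $O_p(1)$ of a constant of order $\sqrt a$. Lemma 1, applied to $P^h$ itself with $D=e^w$, gives $S'^2\le R'^2+O_p(1)$. Thus

$$|T'|/\sqrt N\le|V'|+O_p(1/a).\tag{21}$$

Since $(T-T')/\sqrt N=(V-V')/\tau$, we may add (20) and (21) as in Appendix A.1. This gives

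$$\beta\ge2a(1-1/\tau)\ge\{1+o_p(1)\}\frac{(1+\lambda^2)\varrho^2(m)\log a}{2\lambda(\lambda+\delta)}.$$

Choose $\delta$ small in terms of $\varepsilon$. The values of $\lambda$ and $\varrho$ at $(m_h,\sigma_h)$ differ by $o(1)$ from those at $(m,\sigma)$. So the $P^h$-probability of the event in (8), averaged over $h$, tends to zero uniformly on the rectangle.

*Integration.* For small $h$, the map $(m,\sigma)\mapsto(m_h,\sigma_h)$ is one-to-one and has Jacobian $1+O(h)$. Its image covers any fixed compact subset of the interior of the rectangle. Integrating over $(m,\sigma)$ therefore shows that the probability of the event in (8) tends to zero locally in Lebesgue measure. Integrating over the three regression parameters proves (8). $\square$

## References

[1] Chernoff, H. (1972). *Sequential Analysis and Optimal Design*. SIAM, Philadelphia.

[2] Chuang, C.-S. and Lai, T. L. (2000). Hybrid resampling methods for confidence intervals. *Statist. Sinica* **10**, 1–50.

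[3] Fisher, L. D. (1998). Self-designing clinical trials. *Statist. Med.* **17**, 1551–1562.

[4] Hadad, V., Hirshberg, D. A., Zhan, R., Wager, S. and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. *Proc. Natl. Acad. Sci. USA* **118**, e2014602118.

[5] Hall, W. J. and Yakir, B. (2003). Inference about a secondary process following a sequential trial. *Biometrika* **90**, 597–611.

[6] Keener, R. (2006). Multivariate sequential analysis with linear boundaries. *IMS Lecture Notes Monogr. Ser.* **50**. arXiv:math/0611678.

[7] Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L. and Wainwright, M. J. Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

[8] Lai, T. L., Shih, M.-C. and Su, Z. (2009). Tests and confidence intervals for secondary endpoints in sequential clinical trials. *Biometrika* **96**, 903–915.

[9] Lai, T. L. and Siegmund, D. (1977). A nonlinear renewal theory with applications to sequential analysis I. *Ann. Statist.* **5**, 946–954.

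[10] Lai, T. L., Su, Z. and Chuang, C. S. (2006). Bias correction and confidence intervals following sequential tests. *IMS Lecture Notes Monogr. Ser.* **50**, 44–57.

[11] Siegmund, D. (1978). Estimation following sequential tests. *Biometrika* **65**, 341–349.

[12] Siegmund, D. (1985). *Sequential Analysis: Tests and Confidence Intervals*. Springer, New York.

[13] Weng, R. C. and Coad, D. S. (2006). Corrected confidence intervals for secondary parameters following sequential tests. *IMS Lecture Notes Monogr. Ser.* **50**. arXiv:math/0611682.

[14] Weng, R. C. and Woodroofe, M. (2000). Integrable expansions for posterior distributions for multiparameter exponential families with applications to sequential confidence levels. *Statist. Sinica* **10**, 693–713.

[15] Whitehead, J. (1986). Supplementary analysis at the conclusion of a sequential clinical trial. *Biometrics* **42**, 461–471.

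[16] Whitehead, J., Todd, S. and Hall, W. J. (2000). Confidence intervals for secondary parameters following a sequential test. *J. R. Stat. Soc. Ser. B* **62**, 731–745.

[17] Woodroofe, M. (1986). Very weak expansions for sequential confidence levels. *Ann. Statist.* **14**, 1049–1067.

[18] Woodroofe, M. (1992). Estimation after sequential testing: a simple approach for a truncated sequential probability ratio test. *Biometrika* **79**, 347–353.

[19] Woodroofe, M. and Keener, R. (1987). Asymptotic expansions in boundary crossing problems. *Ann. Probab.* **15**, 102–114.
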